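# A Short Proof of the Oracle Property of Penalized Distillation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Penalized distillation sparsifies a robust linear fit by applying smoothly clipped absolute deviation (SCAD) regression to its fitted values. Shin and Park (2026) show that the Gram projection of the initial fit onto the true support is a strict local minimizer with probability tending to one, and they derive its limit law. We give a shorter proof under the same assumptions. At any stationary point, the initial estimation error splits into two parts with nonnegative inner product. Expanding one square then forces every inactive coefficient to vanish. No candidate solution is analyzed and no second-order condition is checked. The conclusion is also stronger: the projection is the only stationary point, and hence the unique global minimizer.

## 1 Introduction

A nonconvex criterion can have many stationary points, and an oracle theorem usually singles out one of them. The customary proof writes down the oracle estimator, estimates its coefficients and its residual correlations, and checks that small perturbations raise the criterion.

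Shin and Park (2026) follow this route for *penalized distillation*, in which an initial slope estimate $\tilde\beta$ is compressed through the criterion

$$
Q_\lambda(\beta)=\frac1{2n}\|X\tilde\beta-X\beta\|_2^2+\sum_{j=1}^p p_\lambda(|\beta_j|). \tag{1}
$$

Their main result is the oracle property of (1). Their Theorem 1 identifies a strict local minimizer on the true support, and their Theorem 2 gives its limit law and efficiency.

We argue in the opposite direction. A global minimizer of (1) exists and is stationary, so it suffices to solve the stationarity equations. One inequality shows that they have a single solution.

### 1.1 Related work

Fan and Li (2001) construct a root-$n$ consistent local solution and then exclude inactive coordinates by comparing the score with $\lambda$. Huang and Xie (2007) treat the global SCAD least-squares minimizer. They prove consistency, place the active coefficients in the flat region of the penalty, and sharpen the rate by a decomposition into shells before proving selection. We keep their order of steps, and we end with the score comparison of Fan and Li. Criterion (1) itself belongs to the quadratic-approximation family of Wang and Leng (2007) and Kwon et al. (2011).

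Global optimality and uniqueness are known phenomena in SCAD regression, and we do not claim them as ours. Kim et al. (2008) give conditions under which the oracle estimator is the global minimizer. Kim and Kwon (2012) give conditions under which it is the only local minimizer, which is the closest earlier conclusion. Zhang and Zhang (2012) develop a high-dimensional theory.

Testing the stationarity equations against the true parameter is also a known device. Loh and Wainwright (2015) use it to bound the error of every stationary point, and Loh and Wainwright (2017) obtain uniqueness by a primal–dual witness construction. Both require the curvature of the loss to dominate the concavity of the penalty, which is not assumed here. Takbiri (2026, Proposition 1) excludes inactive coordinates from a stationary point using an error bound of order $\lambda$ and further smallness conditions on its constants. The inequality we use has the form of firm nonexpansiveness for convex proximal maps (Moreau 1965), although our penalty is not convex.

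Our contribution is the argument, which simplifies these routes in three ways. First, it uses only necessary first-order conditions. The rate calculation for the candidate, the hat-matrix bound on its residual and the perturbation expansion in Shin and Park's proof all disappear. Second, one inequality bounds both the coefficient error and the score by the initial error, with no shell argument or curvature condition. Third, the efficiency comparison needs no Schur complement. Apart from Slutsky's theorem and elementary analysis, the proofs use no outside result.

Section 2 sets up the criterion, Section 3 states the results and Section 4 concludes. The proofs are in Appendix A, with the whole of the main argument in Section A.2.

## 2 Penalized distillation

### 2.1 The estimator

Let $(\tilde\alpha,\tilde\beta)$ be an initial fit to data $(x_i,y_i)$, $1\le i\le n$, with $x_i\in\mathbb R^p$. Its fitted values are $\tilde y_i=\tilde\alpha+x_i^\top\tilde\beta$. Write $\bar x$ and $\bar{\tilde y}$ for the sample means, $X$ for the column-centered design, $G=X^\top X/n$, and $\|v\|_G^2=v^\top Gv$.

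The SCAD penalty with constant $a>2$ is defined by $p_\lambda(0)=0$ and

$$
p_\lambda'(t)=\min\Big\{\lambda,\ \frac{(a\lambda-t)_+}{a-1}\Big\},\qquad t\ge0.
$$

With an explicit intercept, the criterion is

$$
\begin{aligned}
Q^+_\lambda(\alpha,\beta)&=\frac1{2n}\sum_{i=1}^n(\tilde y_i-\alpha-x_i^\top\beta)^2+\sum_{j=1}^p p_\lambda(|\beta_j|)\\
&=Q_\lambda(\beta)+\tfrac12(\alpha-\bar{\tilde y}+\bar x^\top\beta)^2 .
\end{aligned} \tag{2}
$$

Let $\beta_0$ be the target of $\tilde\beta$, with support $\mathcal A$ and $\mathcal Z=\mathcal A^c$. For positive definite $W$, put $T(W)=W_{\mathcal A\mathcal A}^{-1}W_{\mathcal A\cdot}$. The *oracle fit* is the least-squares fit of $\tilde y$ on the intercept and the active covariates:

$$
\hat\beta^{\rm ora}_{\mathcal Z}=0,\qquad
\hat\beta^{\rm ora}_{\mathcal A}=T(G)\tilde\beta=(X_{\mathcal A}^\top X_{\mathcal A})^{-1}X_{\mathcal A}^\top X\tilde\beta,\qquad
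\alpha^{\rm ora}=\bar{\tilde y}-\bar x^\top\hat\beta^{\rm ora}. \tag{3}
$$

### 2.2 Stationary points

The *score* at $\beta$ is $g=G(\tilde\beta-\beta)$. We call $\beta$ *stationary* if $Q_\lambda$ has nonnegative one-sided derivatives in all coordinate directions, that is,

$$
g_j=\operatorname{sign}(\beta_j)\,p_\lambda'(|\beta_j|)\ \text{ if }\beta_j\ne0,\qquad |g_j|\le\lambda\ \text{ if }\beta_j=0 .
$$

Every local or coordinatewise minimizer is stationary. The formula for $p'_\lambda$ gives three facts at such a point:

- **(S1)** $|g_j|\le\lambda$ and $g_j\beta_j\ge0$ for all $j$.
- **(S2)** If $|\beta_j|\ge a\lambda$, then $g_j=0$.
- **(S3)** If $0<|\beta_j|\le\lambda$, then $|g_j|=\lambda$.

## 3 Theoretical properties

### 3.1 Assumptions

The dimension $p$ is fixed, and the assumptions are those of Shin and Park (2026).

**(A1)** $G\to M\succ0$.

**(A2)** The vector $\beta_0$ is fixed, $0<|\mathcal A|<p$, and $\sqrt n(\tilde\beta-\beta_0)=O_p(1)$.

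**(A3)** $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$.

We write $m=\min_{j\in\mathcal A}|\beta_{0j}|>0$ and $\delta=\|\tilde\beta-\beta_0\|_2$.

### 3.2 Finite-sample uniqueness

**Proposition 1 (A single stationary point).** *Suppose that the eigenvalues of $G$ lie in $[1/L,L]$ for some $L\ge1$, and that*

$$
L\delta<\lambda\le\frac{m}{a+1+L\sqrt p}. \tag{4}
$$

*Then $\hat\beta^{\rm ora}$ is the only stationary point of $Q_\lambda$ and its unique global minimizer. Its active coefficients exceed $a\lambda$ in absolute value.*

The statement is deterministic, so it covers data-dependent values of $\lambda$. It also holds with any symmetric matrix satisfying the eigenvalue bounds in place of $G$. Under (A1) we fix $L$ so that the eigenvalues of $M$ lie in $(1/L,L)$. Those of $G$ then do so for all large $n$.

### 3.3 Oracle property and efficiency

The next two results contain Theorems 1 and 2 of Shin and Park (2026).

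**Theorem 1 (Oracle property).** *Assume (A1)–(A3). With probability tending to one, the fit $(\alpha^{\rm ora},\hat\beta^{\rm ora})$ in (3) has slope support $\mathcal A$ and is the unique global minimizer of $Q^+_{\lambda_n}$. In particular, it is a strict local minimizer.*

**Theorem 2 (Limit law and efficiency).** *Assume (A1)–(A3), and put $T=T(M)$.*

*(a) If $\sqrt n(\tilde\beta-\beta_0)\to_d N(0,\tilde\Sigma)$, then $\sqrt n(\hat\beta^{\rm ora}_{\mathcal A}-\beta_{0\mathcal A})\to_d N(0,T\tilde\Sigma T^\top)$.*

*(b) If also $\tilde\Sigma=c_\rho M^{-1}$ with $c_\rho>0$, the limiting covariance is $c_\rho M_{\mathcal A\mathcal A}^{-1}$. It therefore matches that of any true-submodel refit whose covariance is the same multiple $c_\rho$ of its inverse limiting Gram matrix.*

*(c) The matrix $(M^{-1})_{\mathcal A\mathcal A}-M_{\mathcal A\mathcal A}^{-1}$ is positive semidefinite, and it vanishes exactly when $M_{\mathcal A\mathcal Z}=0$.*

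### 3.4 Least-squares approximation and influence function

Theorems 3 and 4 of Shin and Park (2026) follow in a few lines, so we include them. For a covariance estimate $\hat\Sigma$ of $\tilde\beta$, the SCAD least-squares approximation (LSA) criterion is $Q_\lambda$ with $G$ replaced by $W=(n\hat\Sigma)^{-1}$.

**Corollary 1 (Equivalence with LSA).** *Assume (A1)–(A3). Let $\hat\Sigma$ be symmetric positive definite with probability tending to one, and let $n\hat\Sigma\to_p c_\rho M^{-1}$ with $c_\rho>0$. Suppose $\hat\beta^{\rm LSA}$ is a local LSA minimizer with support $\mathcal A$ and active coefficients in the flat region of the penalty. Then it shares the support of $\hat\beta^{\rm ora}$ with probability tending to one, and*

$$
\hat\beta^{\rm LSA}_{\mathcal A}-\hat\beta^{\rm ora}_{\mathcal A}=o_p(n^{-1/2}).
$$

*If the LSA tuning parameter satisfies (A3), such a minimizer exists with probability tending to one.*

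**Corollary 2 (Influence identity).** *Let $F_0$ have finite second moments, and write $M(F)=\operatorname{Cov}_F(x)$. Suppose that $M(F_0)\succ0$ and that the initial functional satisfies $\tilde\beta(F_0)=\beta_0$. Define the active branch by $b_{\mathcal A}(F)=T(M(F))\tilde\beta(F)$. Wherever the influence function of $\tilde\beta$ exists,*

$$
\mathrm{IF}(z;b_{\mathcal A},F_0)=T(M(F_0))\,\mathrm{IF}(z;\tilde\beta,F_0).
$$

### 3.5 Selection along a path

Shin and Park select a state from a coordinate-descent path by minimizing the generalized information criterion

$$
\mathrm{GIC}=\mathrm{RSS}_d/\hat s^2+\kappa\log(n)\,(|S|+1).
$$

Here $\mathrm{RSS}_d$ is the residual sum of squares against $\tilde y$, $S$ is the slope support, $\hat s$ is a scale estimate and $\kappa>0$ is fixed. They assume that the path contains a state with support $\mathcal A$ and $\mathrm{RSS}_d=O_p(1)$. Proposition 1 gives a sufficient condition for this. Wang et al. (2013) obtain a result of the same kind for a calibrated algorithm.

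**Corollary 3 (The selected state).** *Assume (A1) and (A2), and let $\hat s$ be bounded away from zero and infinity with probability tending to one. Suppose that, with probability tending to one, the path contains an exact coordinatewise minimizer of $Q_\lambda^+$ for some $\lambda$ satisfying (4). Then, with probability tending to one, the GIC selects $(\alpha^{\rm ora},\hat\beta^{\rm ora})$.*

Table 1 records the scope of each result.

**Table 1.** Correspondence with Shin and Park (2026).

| Result here | Result there | Added | Not covered |
|---|---|---|---|
| Proposition 1, Theorem 1 | Theorem 1 | Unique stationary point; global optimality | Singular $G$ |
| Theorem 2 | Theorem 2 | Applies to the global minimizer | Efficiency without proportional covariance |
| Corollary 1 | Theorem 3 | Existence of the LSA branch | Nonproportional weights |
| Corollary 2 | Theorem 4 | No derivative of $M(F)$ is needed | Changes of support |
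| Corollary 3 | Complements Proposition 2 | Identifies the selected coefficients | Solver tolerance; grids that miss (4) |

## 4 Conclusions and discussion

The oracle property of penalized distillation follows from the existence of a minimizer, the facts (S1)–(S3) and one expanded square. The same argument excludes all other stationary points.

There are two limitations. The proof inverts $G$, so it does not apply to an unscreened design with $p\ge n$. Also, the constants in (4) deteriorate with the conditioning of $G$, and the interval can be empty in a finite sample with nearly collinear covariates.

## Appendix A Proofs

### A.1 Why no curvature condition is needed

A comparison of two arbitrary points must account for the concavity of the penalty. We compare a stationary point only with $\beta_0$. On an active coordinate the score is zero, because the penalty is flat there. On an inactive coordinate $\beta_{0j}=0$, and the product of score and coefficient is nonnegative. Hence $g^\top(\beta-\beta_0)\ge0$, whatever the concavity.

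### A.2 Proof of Proposition 1

Since $Q_\lambda$ is continuous and coercive, it has a global minimizer, and that minimizer is stationary. It therefore suffices to show that every stationary point $\beta$ equals $\hat\beta^{\rm ora}$.

*(i) The active scores vanish.* By (S1), $\|\tilde\beta-\beta\|_2=\|G^{-1}g\|_2\le L\sqrt p\,\lambda$. Also $\delta<\lambda$. For $j\in\mathcal A$, (4) then gives

$$
|\beta_j|\ge m-\delta-L\sqrt p\,\lambda>a\lambda ,
$$

so $g_{\mathcal A}=0$ by (S2).

*(ii) The inactive coefficients vanish.* By (i), $g^\top\beta_0=0$. By (S1), $g^\top\beta\ge0$. Therefore

$$
\begin{aligned}
\|\tilde\beta-\beta_0\|_G^2
&=\|\tilde\beta-\beta\|_G^2+\|\beta-\beta_0\|_G^2+2g^\top(\beta-\beta_0)\\
&\ge\|\tilde\beta-\beta\|_G^2+\|\beta-\beta_0\|_G^2 .
\end{aligned}
$$

The eigenvalue bounds give $G^2\preceq LG$, $I\preceq LG$ and $G\preceq LI$, so

$$
\|g\|_2^2+\|\beta-\beta_0\|_2^2\le L\|\tilde\beta-\beta_0\|_G^2\le L^2\delta^2<\lambda^2 .
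$$

For $j\in\mathcal Z$ this yields $|g_j|<\lambda$ and $|\beta_j|<\lambda$. By (S3), $\beta_j=0$.

Together, $g_{\mathcal A}=0$ and $\beta_{\mathcal Z}=0$ say that $G_{\mathcal A\mathcal A}\beta_{\mathcal A}=G_{\mathcal A\cdot}\tilde\beta$. Thus $\beta=\hat\beta^{\rm ora}$. ∎

### A.3 Proof of Theorem 1

By (A2) and (A3), $\delta/\lambda_n\to_p0$ and $\lambda_n\to0$, so (4) holds with probability tending to one. Proposition 1 then makes $\hat\beta^{\rm ora}$ the unique minimizer of $Q_{\lambda_n}$, with support $\mathcal A$. By (2), the unique minimizer of $Q^+_{\lambda_n}$ is $(\alpha^{\rm ora},\hat\beta^{\rm ora})$. ∎

### A.4 Proof of Theorem 2

*(i) The limit.* As Shin and Park observe, $\beta_{0\mathcal Z}=0$ gives $T(W)\beta_0=\beta_{0\mathcal A}$ for every $W\succ0$. Hence

$$
T(W)b-\beta_{0\mathcal A}=T(W)(b-\beta_0)\qquad\text{for all }b\in\mathbb R^p. \tag{5}
$$

Take $W=G$ and $b=\tilde\beta$. Since $T(G)\to T$, Slutsky's theorem gives (a).

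*(ii) The covariances.* We use the Gauss–Markov variance identity, as in Hausman (1978). Let $E$ be the matrix with $Ev=v_{\mathcal A}$. Then $T=M_{\mathcal A\mathcal A}^{-1}EM$ and $ET^\top=EE^\top=I$, so

$$
TM^{-1}T^\top=TM^{-1}E^\top=M_{\mathcal A\mathcal A}^{-1}.
$$

This proves (b). It also gives

$$
(E-T)M^{-1}(E-T)^\top=(M^{-1})_{\mathcal A\mathcal A}-M_{\mathcal A\mathcal A}^{-1}.
$$

The left side is positive semidefinite. It vanishes exactly when $T=E$, that is, when $M_{\mathcal A\mathcal Z}=0$. This proves (c). ∎

### A.5 Proof of Corollaries 1 and 2

*The LSA comparison.* Here we follow Shin and Park, except for the existence claim. The supports agree by Theorem 1. Stationarity in the flat region gives $\hat\beta^{\rm LSA}_{\mathcal A}=T(W)\tilde\beta$, so by (5)

$$
\hat\beta^{\rm LSA}_{\mathcal A}-\hat\beta^{\rm ora}_{\mathcal A}=\{T(W)-T(G)\}(\tilde\beta-\beta_0).
$$

The map $T(\cdot)$ is continuous and invariant under positive scaling, and $W\to_pM/c_\rho$. The first factor is therefore $o_p(1)$, while the second is $O_p(n^{-1/2})$. For existence, apply Proposition 1 to $W$, choosing $L$ so that the eigenvalues of $M/c_\rho$ lie in $(1/L,L)$. ∎

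*The influence identity.* Let $F_\varepsilon$ mix $F_0$ with a point mass at $z$ of weight $\varepsilon$. By (5), $b_{\mathcal A}(F_0)=\beta_{0\mathcal A}$ and

$$
\frac{b_{\mathcal A}(F_\varepsilon)-b_{\mathcal A}(F_0)}{\varepsilon}
=T(M(F_\varepsilon))\,\frac{\tilde\beta(F_\varepsilon)-\beta_0}{\varepsilon}.
$$

Let $\varepsilon\downarrow0$ and use $M(F_\varepsilon)\to M(F_0)$. ∎

### A.6 Proof of Corollary 3

Each statement below holds with probability tending to one.

*(i) The path contains the oracle fit.* At a coordinatewise minimizer of $Q_\lambda^+$, optimality in $\alpha$ makes the last square in (2) vanish, together with its gradient. The slope vector is therefore stationary for $Q_\lambda$, and Proposition 1 identifies the state as (3). Since $\beta_0$ is supported on $\mathcal A$, the residual sum of squares $R_0$ of this least-squares fit satisfies

$$
R_0\le n\|\tilde\beta-\beta_0\|_G^2=O_p(1).
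$$

*(ii) The GIC selects it.* Let the selected state have slopes $\hat\beta$, support $S$ and residual sum of squares $R$. Comparing its GIC with that of the oracle fit gives

$$
R+\hat s^2\kappa\log(n)\,(|S|-|\mathcal A|)\le R_0 .
$$

Hence $n\|\tilde\beta-\hat\beta\|_G^2\le R=O_p(\log n)$. It follows that $\hat\beta\to_p\beta_0$, and so $S\supseteq\mathcal A$. Since $R_0<\hat s^2\kappa\log n$, the same display gives $|S|\le|\mathcal A|$. Thus $S=\mathcal A$ and $R\le R_0$. The least-squares fit on $\mathcal A$ is unique, so the selected state is (3). ∎
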